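# ORTHOGONAL ERROR METHODS WITH RESIDUAL-DEPENDENT FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Faber–Manteuffel characterization of $s$-term orthogonal error methods extends when the definite form may depend on the nonzero initial residual. For continuous dependence and $s\ge3$, the matrices gained are exactly the diagonalizable ones with $s+1$ distinct eigenvalues that were not already covered. For uniformly definite but possibly discontinuous dependence, every nonderogatory matrix has a three-term recursion, and all complex matrices of order $N$ have an $s$-term recursion if and only if $N\le 1+s(s-1)/2$. For diagonalizable matrices with almost every spectrum, and $s\ge3$, we identify exactly the residuals at which discontinuity is unavoidable.

**Key words.** orthogonal error, conjugate gradient, short recursion, variable metric

**AMS subject classification.** 65F10

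## 1. Introduction

An orthogonal error method for $Ax=b$ makes the error orthogonal to a growing Krylov space with respect to a definite, possibly non-Hermitian, form. Faber and Manteuffel [7] showed that, for a fixed form, the directions obey an $s$-term recursion for every initial residual only in two situations. Either the degree $d(A)$ of the minimal polynomial is at most $s$, or $A$ is normal of degree at most $s-2$ with respect to the form. In [7, §4] they add, without proof, that their results carry over to inner products that vary continuously with the initial residual.

We examine what is gained by letting the form depend on the nonzero initial residual. Under continuous dependence, the remark in [7] needs exactly one correction. For $s\ge3$, every diagonalizable matrix with $d(A)=s+1$ has an $s$-term method, wherever its eigenvalues lie, and no other new matrix does. If the forms need only be uniformly definite, the restriction on the location of the eigenvalues disappears. An obstruction remains, but it comes from the orders of the Jordan blocks.

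In §2 we define the problem and study limits of Krylov spaces. In §3 we treat uniformly definite families. We give a necessary and a sufficient condition that differ by one in the order of a single Jordan block, and deduce the exact worst-case recursion length for each matrix order. In §4 we construct, for diagonalizable $A$ and $s\ge3$, inner products that are continuous at every residual with at most $s$ vanishing eigencomponents. We show that this number is best possible and obtain the characterization in the continuous case. Limitations are discussed in §5.

The theory for a fixed inner product is developed in [6], [5] and [10]. For one prescribed residual, any nested Krylov basis can be declared orthonormal. Barth and Manteuffel [2] and Eiermann and Ernst [4] use this observation to view Lanczos-type methods as optimal in a residual-dependent norm. The freedom in the left Lanczos vector is studied by Greenbaum [8] and Joubert [9]. Those observations do not say whether the forms can be chosen boundedly or continuously as the residual varies, which is the question considered here.

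## 2. Residual-dependent forms

We work over $\mathbb C$, and $s\ge2$. The form $[x,y]=\langle Bx,y\rangle$ is *definite* if $[x,x]\ne0$ for $x\ne0$. We put
$$\kappa(B)=\|B\|\max_{x\ne0}\frac{\|x\|^2}{|[x,x]|}.$$
For an inner product this is the condition number of $B$. The forms with $\|B\|=1$ and $\kappa(B)\le K$ make up a compact set of definite forms.

A *flag* is a chain $F_1\subset\cdots\subset F_g$ of subspaces with $\dim F_k=k$. It is a *Hessenberg flag* if $AF_k\subseteq F_{k+1}$ for $k<g$. The *Krylov flag* of $p\ne0$ consists of
$$V_k(p)=\operatorname{span}\{p,Ap,\dots,A^{k-1}p\},\qquad 1\le k\le d(p),$$
where $d(p)$ is the degree of the minimal polynomial of $p$. A subspace of the form $V_{d(p)}(p)$ is *cyclic*. The vectors with $d(p)=d(A)$ are dense.

A definite form and a flag determine *directions* $p_0,\dots,p_{g-1}$ by
$$0\ne p_k\in F_{k+1},\qquad [p_k,z]=0\quad\text{for all }z\in F_k,$$
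where $F_0=\{0\}$. Definiteness implies that $p_k\notin F_k$, and that the line through $p_k$ is unique and depends continuously on the form and the flag. We call a Hessenberg flag *short* if
$$[Ap_i,p_j]=0\qquad\text{for } j+s-1\le i\le g-2. \tag{1}$$
Since the matrix $([p_i,p_j])$ is triangular and nonsingular, (1) is equivalent to
$$Ap_i\in\operatorname{span}\{p_{i-s+2},\dots,p_{i+1}\}\qquad\text{for }i\le g-2, \tag{2}$$
with negative indices omitted.

The form $B$ is *admissible for $p$* if the Krylov flag of $p$ is short. Thus $A\in OE(s,B)$, in the notation of [7], means that $B$ is admissible for every $p$. Let $\mathcal N(s)$ be the class of diagonalizable matrices whose eigenvalues all satisfy a relation
$$\bar\lambda=q(\lambda)\quad\text{for one polynomial $q$ of degree at most } s-2. \tag{3}$$
We use the following form of [7, Theorem 10, with Lemma 4 and Theorem 5].

**THEOREM FM.** *There is a definite $B$ with $A\in OE(s,B)$ if and only if $d(A)\le s$ or $A\in\mathcal N(s)$. In that case $B$ can be taken to be an inner product.*

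An *$s$-term family* for $A$ assigns to each $p\ne0$ a definite form $B(p)$ admissible for $p$. It is *bounded* if $\sup_p\kappa(B(p))<\infty$. The existence of bounded or continuous families is unaffected by a similarity or a shift of $A$.

The origin is excluded for a reason. If $B(p)$ had a definite limit as $p\to0$, that limit would be admissible for every $p$, since $p$ and $\varepsilon p$ have the same flag. Read in that way, the remark in [7] is true but reduces at once to the case of a fixed form.

**LEMMA 1.** *Suppose $A_n\to A$, $p^{(n)}\to p\ne0$ and $B_n\to B$, where $B$ is definite. If $B_n$ is admissible for $p^{(n)}$ relative to $A_n$, then $B$ is admissible for $p$ relative to $A$.*

*Proof.* For large $n$, the first $d(p)$ Krylov vectors of $p^{(n)}$ are independent. The flags they span converge to the Krylov flag of $p$. Pass to the limit in (1). □

At a noncyclic vector, the later Krylov spaces of nearby vectors have many possible limits. The next lemma is a case of the irreducibility of regular Hessenberg varieties (cf. [1]). We give a direct proof.

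**LEMMA 2.** *Let $Z$ be a cyclic subspace of dimension $n$. Let $F$ be a Hessenberg flag with $F_1=\operatorname{span}\{p\}$ and $F_n=Z$. Then there are generators of $Z$ that converge to $p$ and whose Krylov flags converge to $F$.*

*Proof.* Restrict $A$ to $Z$ and use induction on $n$. With $g=d(p)$, we have $F_k=V_k(p)$ for $k\le g$, so we may assume $g<n$. The quotient $Z/F_g$ is cyclic. By the induction hypothesis in this quotient, it suffices to treat a flag spanned by the initial segments of a basis
$$p,\ Ap,\ \dots,\ A^{g-1}p,\ u,\ Au,\ \dots,\ A^{n-g-1}u.$$

Factor the characteristic polynomial as $\chi=ab$, where $a$ is the minimal polynomial of $p$. Then $b(A)u=c(A)p$ for a polynomial $c$ of degree less than $g$. By continuity of roots there are monic factorizations
$$\chi+\varepsilon c=a_\varepsilon b_\varepsilon,\qquad a_\varepsilon\to a,\quad b_\varepsilon\to b.$$
Let $A_\varepsilon$ agree with $A$ on the basis vectors other than $A^{g-1}p$ and $A^{n-g-1}u$. Define it on those two by
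$$a_\varepsilon(A_\varepsilon)p=\varepsilon u,\qquad b_\varepsilon(A_\varepsilon)u=c(A)p.$$
Then $A_\varepsilon\to A$, and for $\varepsilon\ne0$ the Krylov flag of $p$ under $A_\varepsilon$ is $F$. Since $c(A)p=c(A_\varepsilon)p$, we have $\chi(A_\varepsilon)p=0$. Hence $A_\varepsilon$ has characteristic polynomial $\chi$.

Let $w$ generate $Z$ under $A$. For small $\varepsilon$, define $Y_\varepsilon$ by $Y_\varepsilon A_\varepsilon^kw=A^kw$ for $0\le k<n$. Then $Y_\varepsilon\to I$ and $Y_\varepsilon A_\varepsilon=AY_\varepsilon$. The Krylov flag of $Y_\varepsilon p$ under $A$ is therefore $Y_\varepsilon F$. □

## 3. Bounded families

We begin with two ways of producing well-conditioned bases.

**LEMMA 3.** *Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ have distinct eigenvalues, and let $\rho_1\ge\cdots\ge\rho_d>0$. Let $\pi_k$ be monic of degree $k$ for $0\le k<d$, with coefficients bounded by $M$. Let $L\ge0$, and suppose that $(z-\lambda_1)\cdots(z-\lambda_k)$ divides $\pi_k,\dots,\pi_{d-1}$ whenever $\log(\rho_k/\rho_{k+1})\ge L$. Then the matrix $P$ with columns $\pi_k(A)\rho/\rho_{k+1}$ and its inverse are bounded in terms of $A$, $M$ and $L$ alone.*

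*Proof.* We have $P=DGD^{-1}$, where $D=\operatorname{diag}(\rho)$ and $G_{ik}=\pi_{k-1}(\lambda_i)$. The determinant of $G$ is the Vandermonde determinant, so $G$ and $G^{-1}$ are bounded. Cut the index set wherever $\log(\rho_k/\rho_{k+1})\ge L$. Both $G$ and $G^{-1}$ are then block lower triangular. On and below the block diagonal, $\rho_i/\rho_k\le e^{dL}$. □

The second construction is the Lanczos process with several left starting vectors (cf. Yeung and Chan [14]). The balancing step in its proof is familiar from the theory of controllability indices (cf. Rosenbrock [11]).

**LEMMA 4.** *Suppose $A$ acts on $Z$ and has no eigenspace of dimension greater than $m$. For linear functionals $y_0,\dots,y_{m-1}$ on $Z$, put $\varphi_{im+j}=y_jA^i$. Let $V\subseteq Z$ be any subspace of dimension $k$. Then $\varphi_0,\dots,\varphi_{k-1}$ are independent on $V$ for all $(y_j)$ outside a proper algebraic set.*

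*Proof.* It suffices to find one such choice. Call nonnegative integers $(k_0,\dots,k_{m-1})$ with sum $k$ *attainable* if, for some $(y_j)$, the functionals $y_jA^i$ with $i<k_j$ are independent on $V$.

Since $A$ has at most $m$ nontrivial invariant factors, we can choose $(y_j)$ so that the $y_jA^i$ span the dual of $Z$. Regard
$$f_{ji}(t)=y_jA^ie^{tA}\big|_V$$
as row vectors over the field of meromorphic functions. They have rank $k$, and $f_{ji}'=f_{j,i+1}$. For $j=0,1,\dots,m-1$ in turn, select $f_{j0},f_{j1},\dots$ until the next row depends on all those already selected. After each stage the span is closed under differentiation, so it contains every $f_{ji}$ with that $j$. Thus $k$ rows are selected in all. Choose $t$ at which their determinant is nonzero, and replace $y_j$ by $y_je^{tA}$. This gives an attainable tuple.

Suppose an attainable tuple has $k_a\ge k_b+2$. Replace $y_b$ by $y_b+\tau y_aA^{k_a-k_b-1}$, and replace $(k_a,k_b)$ by $(k_a-1,k_b+1)$. After row operations, the new rows are the old ones, except that $y_aA^{k_a-1}$ has become $y_bA^{k_b}+\tau y_aA^{k_a-1}$. The new determinant is a nonconstant affine function of $\tau$, so the new tuple is attainable.

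This step decreases $\sum k_j^2$. We therefore reach a tuple whose entries differ by at most one. Arranging it in nonincreasing order proves the lemma. □

We say that $A$ *contains* $(n_1,\dots,n_k)$ if a single eigenvalue of $A$ has $k$ different Jordan blocks of orders at least $n_1,\dots,n_k$.

**THEOREM 5.**

(i) *A diagonalizable matrix has a bounded two-term family of inner products.*

(ii) *If $s\ge3$ and $A$ does not contain $(s-1,s-2,\dots,1)$, then $A$ has a bounded $s$-term family of inner products. In particular, every nonderogatory matrix has a bounded three-term family.*

(iii) *If $d(A)>s$ and $A$ contains $(s,s-2,s-3,\dots,1)$, then $A$ has no bounded $s$-term family of definite forms. For $s=2$ the pattern is $(2)$.*

*Proof.* (i) After a similarity, $A$ is normal. Write $p=\sum\rho_iv_i$, where the $v_i$ are orthonormal eigenvectors with distinct eigenvalues $\lambda_i$ and $\rho_1\ge\rho_2\ge\cdots>0$. Apply Lemma 3 on their span, with $L=0$ and $\pi_k=(z-\lambda_1)\cdots(z-\lambda_k)$. Declare the columns of $P$, together with an orthonormal basis of the orthogonal complement, to be orthonormal. Then (2) holds with $s=2$. Only finitely many ordered sets of eigenvalues occur, so the family is bounded.

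(ii) Put $m=s-2$ and fix $g$. Let $\mathcal F$ be the closure of the set of Krylov flags of vectors with $d(p)=g$. This set is compact. Take $F\in\mathcal F$ and put $Z=F_g$, which is an invariant subspace.

Let $R_k$ be the range of $(A-\lambda I)^k$. Every cyclic subspace of dimension $g$ meets $R_k$ in dimension at least $g-k$, and hence so does $Z$. Put $\mu=\dim(Z\cap\ker(A-\lambda I))$. It follows that
$$\dim\bigl(R_k\cap\ker(A-\lambda I)\bigr)\ge\mu-k.$$
The left side counts the Jordan blocks for $\lambda$ of order greater than $k$. Thus, if $\mu>0$, then $A$ contains $(\mu,\mu-1,\dots,1)$. The hypothesis gives $\mu\le m$.

By Lemma 4, we can choose $(y_j)$ so that $\varphi_0,\dots,\varphi_{k-1}$ are independent on $F_k$ for every $k\le g$. Extend the $y_j$ to $\mathbb C^N$. The independence persists for all flags $F'\in\mathcal F$ near $F$. Let $p_k\in F'_{k+1}$ be a unit vector annihilated by $\varphi_0,\dots,\varphi_{k-1}$. The matrix $(\varphi_j(p_k))$ is triangular and nonsingular, and
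$$\varphi_j(Ap_i)=\varphi_{j+m}(p_i)=0\qquad\text{for }j<i-m.$$
This gives (2). Declare the $p_k$, together with an orthonormal basis of $(F'_g)^\perp$, to be orthonormal. The resulting inner product depends continuously on $F'$, so its condition number is bounded near $F$. Finitely many such neighborhoods cover $\mathcal F$, and there are finitely many values of $g$.

(iii) Shift the eigenvalue in question to zero. On $\mathbb C^s$, with basis $e_0,\dots,e_{s-1}$, define
$$H_\eta e_0=0,\qquad H_\eta e_k=\eta e_{k+1}\quad(1\le k\le s-2),\qquad H_\eta e_{s-1}=e_0.$$
Then $e_0^*H_\eta^s=0$, and $e_k^*H_\eta^k=0$ for $1\le k\le s-2$. Consequently the map
$$X_\eta x=\Bigl((e_0^*H_\eta^ix)_{0\le i<s},\ (e_1^*H_\eta^ix)_{0\le i<1},\ \dots,\ (e_{s-2}^*H_\eta^ix)_{0\le i<s-2}\Bigr)$$
intertwines $H_\eta$ with a direct sum of nilpotent Jordan blocks of orders $s,1,2,\dots,s-2$. By hypothesis we may identify this sum with the restriction of $A$ to an invariant subspace. Thus $AX_\eta=X_\eta H_\eta$. Since $e_0^*H_\eta=e_{s-1}^*$, the map $X_\eta$ is injective for every $\eta$, including zero.

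Let $F^\eta$ be the image of the coordinate flag under $X_\eta$. It is a Hessenberg flag and depends continuously on $\eta$. For $\eta\ne0$ its last space is cyclic, with generator $X_\eta e_1$. By Lemma 2, $F^0$ is therefore a limit of flags $V_1(p^{(n)})\subset\cdots\subset V_s(p^{(n)})$. After small perturbations we may assume $d(p^{(n)})=d(A)>s$.

Suppose a bounded family exists. After normalization, a subsequence of $B(p^{(n)})$ converges to a definite form. Condition (1) with $i=s-1$ and $j=0$ involves only the first $s$ spaces of the flag. Hence the directions of $F^0$ for the limit form satisfy $[Ap_{s-1},p_0]=0$. But $A$ annihilates $F^0_{s-1}$ and maps $F^0_s$ onto $F^0_1$. So $Ap_{s-1}$ is a nonzero multiple of $p_0$, contradicting definiteness. □

**COROLLARY 6.** *Every matrix of order $N$ has a bounded $s$-term family if and only if*
$$N\le 1+\frac{s(s-1)}2 .$$
*This holds both for definite forms and for inner products.*

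*Proof.* Suppose $A$ has no bounded $s$-term family of inner products. Then $d(A)\ge s+1$, and for $s\ge3$ the matrix contains $(s-1,\dots,1)$. The largest Jordan blocks, one for each eigenvalue, have total order $d(A)$. The remaining blocks have total order at least $1+\cdots+(s-2)$. Therefore
$$N\ge s+1+\frac{(s-1)(s-2)}2=2+\frac{s(s-1)}2.$$
Conversely, for any such $N$, take a matrix with the single eigenvalue $1$, blocks of orders $1,\dots,s-2$, and one further block of order at least $s+1$. Theorem 5(iii) applies. □

## 4. Characterization of continuous families

We construct the families first and then prove that they cannot be improved. Until the end of Theorem 10, assume that $s\ge3$, $d\ge s+1$, and $\lambda_1,\dots,\lambda_d$ are distinct. For $S\subseteq\{1,\dots,d\}$ put $\chi_S=\prod_{i\in S}(z-\lambda_i)$.

An *$s$-term sequence* is a sequence $(\pi_0,\dots,\pi_n)$ of polynomials with
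$$\pi_0=1,\qquad \pi_{i+1}=z\pi_i-\sum_{j=\max(0,i-s+2)}^{i}\beta_{ij}\pi_j. \tag{4}$$
For fixed $n$, the coefficients $\beta_{ij}$ identify the set of these sequences with a complex vector space. Let $\mathcal T(S)$ be the set of those with $n=|S|$ and $\pi_n=\chi_S$. The *concatenation*
$$(\pi_0,\dots,\pi_n)*(\sigma_0,\dots,\sigma_l)=(\pi_0,\dots,\pi_n,\pi_n\sigma_1,\dots,\pi_n\sigma_l)$$
is associative. For disjoint $S$ and $R$ it maps $\mathcal T(S)\times\mathcal T(R)$ into $\mathcal T(S\cup R)$.

The construction in Theorem 5(i) removes the eigencomponents in order of size, and it jumps whenever that order changes. We shall interpolate between the orderings.

Let $\Pi_S\subset\mathbb R^S$ be the permutohedron, the convex hull of the bijections $S\to\{1,\dots,|S|\}$. Its faces correspond to ordered partitions $(S_1,\dots,S_l)$ of $S$, with $S_1$ receiving the largest values. Such a face is a translate of $\Pi_{S_1}\times\cdots\times\Pi_{S_l}$, with which we identify it.

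A *coherent system of height $h$* consists of continuous maps $T_S:\Pi_S\to\mathcal T(S)$, for $1\le|S|\le h$, such that on every proper face
$$T_S=T_{S_1}*\cdots*T_{S_l}. \tag{5}$$
If the maps for smaller sets are coherent, then by associativity (5) defines a continuous map on the boundary of $\Pi_S$. To continue the system we must extend that map to the interior.

**LEMMA 7.** *A coherent system of height $s$ exists.*

*Proof.* If $|S|\le s-1$, then (4) places no restriction on the monic polynomials $\pi_1,\dots,\pi_{|S|-1}$. So $\mathcal T(S)$ is an affine space and the extension exists.

Let $|S|=s$. Given monic $\pi_0,\dots,\pi_{s-1}$ of successive degrees, define $w,u\in\mathbb C^S$ by
$$\sum_iw_i\pi_k(\lambda_i)=\delta_{k0}\quad(0\le k<s),\qquad u_i=\frac{\pi_{s-1}(\lambda_i)}{\chi_S'(\lambda_i)}.$$
With $\pi_s=\chi_S$, the only restriction in (4) is that $\pi_0$ does not occur in the expansion of $z\pi_{s-1}$. This says that $\sum w_i\lambda_i\pi_{s-1}(\lambda_i)=0$. Put
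$$C=\Bigl\{c\in\mathbb C^S:\ \sum\chi_S'(\lambda_i)c_i=\sum\lambda_i\chi_S'(\lambda_i)c_i=0\Bigr\},$$
$$\mathcal G=\Bigl\{(w,u):\ \sum w_i=\sum u_i=1,\quad (w_iu_i)_i\in C\Bigr\}.$$
A member of $\mathcal T(S)$ is determined by $(w,u)\in\mathcal G$ and by the coefficients of $\pi_1,\dots,\pi_{s-2}$ other than the leading and constant ones, which are free. Thus $\mathcal T(S)$ is homeomorphic to the product of $\mathcal G$ and a vector space.

For a concatenation associated with $(S_1,S_2)$, the polynomials $\pi_{|S_1|},\dots,\pi_{s-1}$ span the multiples of $\chi_{S_1}$ of degree less than $s$. Hence $w$ is supported in $S_1$ and $u$ in $S_2$. It is therefore enough to contract, within $\mathcal G$, the subset of pairs with disjoint supports.

First move $w$ linearly to $|w|/\|w\|_1$ and $u$ linearly to $|u|/\|u\|_1$. The sums and the disjointness are preserved. Now $w$ and $u$ are the positive and negative parts of a real vector $x=w-u$ with $\sum x_i=0$ and $\|x\|_1=2$.

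Since $s\ge3$, there is a nonzero $c\in C$. After multiplying $c$ by a scalar, no $c_i$ is a negative real number. For $0\le t\le1$ put
$$r_i=\sqrt{(1-t)^2x_i^2+4tc_i},\qquad \sigma=\sum r_i,$$
$$w(t)=\frac{r+(1-t)x}{\sigma},\qquad u(t)=\frac{r-(1-t)x}{\sigma},$$
using the principal square root. The radicands avoid the open negative real axis and are not all zero. Hence $r$ is continuous in $(x,t)$ and $\operatorname{Re}\sigma>0$. Both vectors have sum one, and $w_i(t)u_i(t)=4tc_i/\sigma^2$. The path therefore stays in $\mathcal G$. It starts at $(w,u)$ and ends at a point independent of $x$. □

To obtain boundedness as well, we need greater height. We use two published results.

(a) The real symmetric tridiagonal matrices with nonnegative off-diagonal entries and a prescribed simple spectrum form a set homeomorphic to a convex polytope (Tomei [12]; see also [3]).

(b) A polynomial map $\mathbb C^m\to\mathbb C^n$ is a locally trivial topological fibration over some nonempty Zariski open subset of $\mathbb C^n$ (Verdier [13, Corollaire 5.1]).

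**LEMMA 8.** *There is a nonempty Zariski open set $\mathcal U_{d,s}\subset\mathbb C^d$ such that a coherent system of height $d$ exists whenever $(\lambda_1,\dots,\lambda_d)\in\mathcal U_{d,s}$.*

*Proof.* Apply (b) to the map $(\beta_{ij})\mapsto\pi_n$ defined by (4), and call the resulting set of monic polynomials $U_n$. Let $\mathcal U_{d,s}$ consist of the tuples with distinct entries for which $\chi_S\in U_{|S|}$ for every nonempty $S$. This set is nonempty and Zariski open, so it is path connected and contains a real point. Join a real point $\lambda(0)$ to the given point $\lambda(1)$ by a path $\lambda(t)$ in $\mathcal U_{d,s}$.

At $t=0$, consider the members of $\mathcal T(S)$ of the form
$$\pi_{i+1}=(z-a_i)\pi_i-b_i\pi_{i-1},\qquad a_i\in\mathbb R,\quad b_i\ge0.$$
They correspond to the matrices in (a), with off-diagonal entries $\sqrt{b_i}$. These subsets are thus contractible, and they are preserved by concatenation. Induction on $|S|$ gives a coherent system for $\lambda(0)$ with values in them.

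We now construct $T_S(t,\cdot)$ for all $t$, again by induction on $|S|$. The system at $t=0$ and formula (5) prescribe it on
$$(\{0\}\times\Pi_S)\cup([0,1]\times\partial\Pi_S).$$
There it lifts the map $(t,y)\mapsto\chi_S(t)\in U_{|S|}$. The relative homotopy lifting property of a locally trivial fibration extends the lift to $[0,1]\times\Pi_S$. Take $t=1$. □

For $x\in\mathbb R^d$ and a partition $(S,R)$ of the indices into nonempty sets, put
$$\operatorname{gap}_R(x)=\min_{i\in S}x_i-\max_{i\in R}x_i,\qquad L=d^3.$$

**LEMMA 9.** *There is an $s$-term sequence $(\pi_0,\dots,\pi_{d-1})$, depending continuously on $x\in\mathbb R^d$, with the following property. For each partition $(S,R)$ with $1\le|R|\le s$, on the set where $\operatorname{gap}_R(x)\ge L$,*
$$\chi_S\text{ divides }\pi_k\text{ for }k\ge|S|,\quad\text{and}\quad\pi_k\text{ depends only on }x|_S\text{ for }k<|S|. \tag{6}$$
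*If $(\lambda_i)\in\mathcal U_{d,s}$, the sequence can be chosen with bounded coefficients and with (6) valid for $R$ of every size.*

*Proof.* Let $\nu(x)$ be the point of $\Pi=\Pi_{\{1,\dots,d\}}$ nearest to $x$. This is a continuous function of $x$, and $\nu(x)$ maximizes $\langle x-\nu(x),\cdot\rangle$ on $\Pi$. If $\operatorname{gap}_R(x)\ge d$, then every entry of $x-\nu(x)$ in $S$ exceeds every entry in $R$. Hence $\nu(x)$ lies on the face $(S,R)$.

Sort the entries of $x$ and cut at all gaps of size at least $d$, obtaining blocks $S_1,\dots,S_l$. Then $\nu(x)$ lies on the face $(S_1,\dots,S_l)$. Since this face is a product, the component of $\nu(x)$ in $\Pi_{S_a}$ is the point nearest to $x|_{S_a}$.

Given a coherent system of height $h$, use (5) to define a sequence on the union of the proper faces of $\Pi$ whose blocks have at most $h$ elements. Discard the last polynomial $\pi_d$. Extend the coefficients $\beta_{ij}$ continuously to $\Pi$ by Tietze's theorem, and call the resulting map $T$. If $(\lambda_i)\in\mathcal U_{d,s}$, take $h=d$. Then $T(\nu(x))$ has all the stated properties.

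In general take $h=s$. Let $m(x)$ be the $(d-s)$th largest entry of $x$, and use $T(\nu(x'))$, where
$$x_i'=d^2i+\min\{0,\ x_i-m(x)\}.$$
Call $i$ *moving* if $x_i<m(x)$. At most $s$ indices are moving.

Suppose $1\le|R|\le s$ and $\operatorname{gap}_R(x)\ge L$. Then $m(x)$ and $x'|_S$ depend only on $x|_S$, every index in $R$ is moving, and
$$\operatorname{gap}_R(x')\ge L-d^2(d-1)\ge d.$$
Each block of $x'$ thus lies in $S$ or in $R$. A block has diameter less than $d^2$, so it contains at most one index that is not moving. Hence a block in $S$ has at most $1+s-|R|\le s$ elements, and a block in $R$ has at most $s$. Formula (5) therefore applies at $\nu(x')$ and gives (6). □

**THEOREM 10.** *Let $s\ge3$, and let $A$ be diagonalizable with $d=d(A)\ge s+1$. Then $A$ has an $s$-term family of inner products that is continuous at every $p$ with $d(p)\ge d-s$. If the distinct eigenvalues form a point of $\mathcal U_{d,s}$, the family can also be chosen bounded.*

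*Proof.* We first treat $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and positive vectors. We then let components tend to zero, and finally pass to general $A$ and $p$.

(I) Let $\rho$ have positive entries, with decreasing rearrangement $\rho_{(1)}\ge\cdots\ge\rho_{(d)}$. Take the polynomials of Lemma 9 at $x=\log\rho$. Let $P$ have columns $\pi_k(A)\rho/\rho_{(k+1)}$, and put $B_0=(PP^*)^{-1}$. These columns are $B_0$-orthonormal, so $B_0$ is admissible for $\rho$.

We now modify the form on the smallest components. Fix a continuous $\phi:\mathbb R\to[0,1]$ that is zero on $(-\infty,L]$ and one on $[L+1,\infty)$. For $r=1,\dots,s$ put
$$\gamma_r=\log\bigl(\rho_{(d-r)}/\rho_{(d-r+1)}\bigr).$$
If $\gamma_r<L$, set $B_r=B_{r-1}$. Otherwise let $R$ index the $r$ smallest entries, and let $Q_r$ be the projection onto the coordinate space $\mathbb C^R$ along $V_{d-r}(\rho)$. These spaces are complementary, since a nonzero polynomial of degree less than $d-r$ cannot vanish at $d-r$ points. Set
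$$B_r=B_{r-1}+\phi(\gamma_r)\,Q_r^*(I-B_{r-1})Q_r. \tag{7}$$
Each $B_r$ is a continuous function of the positive vector $\rho$.

Suppose $\gamma_r\ge L$. By (6), the last $r$ columns of $P$ span $\mathbb C^R$, so this space is $B_0$-orthogonal to $V_{d-r}$. All corrections up to step $r$ annihilate $V_{d-r}$. Hence $B_{r-1}$ and $B_r$ are block diagonal with respect to $V_{d-r}\oplus\mathbb C^R$, and they agree with $B_0$ on the first summand. On the second summand, $B_r$ is a convex combination of $B_{r-1}$ and the standard inner product. It follows that
$$c^{-1}I\le B_{r-1}\le cI\quad\Longrightarrow\quad c^{-2}I\le B_r\le c^2I. \tag{8}$$

The directions $p_0,\dots,p_{d-r}$ for $B_r$ are those for $B_0$, the last one spanning $V_{d-r+1}\cap\mathbb C^R$. So (2) holds for $i<d-r$. For $d-r\le i\le d-2$, the direction $p_i$ lies in the invariant subspace $\mathbb C^R$. Thus
$$Ap_i\in\operatorname{span}\{p_{d-r},\dots,p_{i+1}\},$$
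which gives (2) because $d-r\ge i-s+2$. By induction on $r$, the form $M(\rho):=B_s$ is an admissible inner product. If $(\lambda_i)\in\mathcal U_{d,s}$, then Lemmas 3 and 9 and (8) bound $M(\rho)$ and its inverse uniformly.

(II) Let $\rho^0\ge0$ have zero set $R$ and support $S$, with $1\le r=|R|\le s$. Let positive vectors $\rho$ tend to $\rho^0$. Eventually $\phi(\gamma_r)=1$. Then $B_r$ is the inner product that makes the first $d-r$ columns of $P$ and the vectors $e_i$, $i\in R$, orthonormal. By (6), those columns converge to a basis of $\mathbb C^S$. Hence $B_r$ has a positive definite limit, and the limit matrix fixes $e_i$ for each $i\in R$.

For $r<r'\le s$, the number $\gamma_{r'}$ has a finite limit. If this limit is less than $L$, step $r'$ eventually changes nothing. Otherwise the set of the $r'$ smallest entries is eventually constant and contains $R$. Then $Q_{r'}$ converges to a projection $Q$ whose kernel lies in $\mathbb C^S$. Thus $Qe_i=Q^*e_i=e_i$ for $i\in R$. By (7) and (8), $M(\rho)$ converges to a positive definite matrix $M(\rho^0)$ with
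$$M(\rho^0)e_i=e_i\qquad\text{whenever }\rho_i^0=0. \tag{9}$$
These limits extend $M$ continuously to all nonnegative vectors with at most $s$ zero entries. The extension is admissible by Lemma 1.

(III) After a similarity, a general diagonalizable $A$ is normal. For $d(p)\ge d-s$, write $p=\sum_{i=1}^d\rho_iv_i$, with $\rho_i\ge0$ and $v_i$ a unit eigenvector for $\lambda_i$. Put $U=(v_1,\dots,v_d)$ and
$$B(p)=I+U\bigl(M(\rho)-I\bigr)U^*.$$
This inner product is admissible for $p$. The vector $v_i$ depends continuously on $p$ where $\rho_i>0$. By (9), row and column $i$ of $M(\rho)-I$ vanish where $\rho_i=0$. So $B(p)$ is well defined and continuous on the open set $\{p:d(p)\ge d-s\}$. Outside that set, use the family of Theorem 5(i). □

We turn to necessity. From now on $s\ge2$, $A$ is arbitrary, and the forms need only be definite. The key point is that, at a point of continuity, one form must serve all the limits described in Lemma 2.

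**LEMMA 11.** *Let an $s$-term family be continuous at $p$, and let $Z$ be a cyclic subspace containing $p$.*

(i) *Every Hessenberg flag that begins with $\operatorname{span}\{p\}$ and ends with $Z$ is short for $B(p)$.*

(ii) *If $\dim Z-d(p)>s$, the operator induced by $A$ on $Z/V_{d(p)}(p)$ belongs to $\mathcal N(s)$.*

*Proof.* Part (i) follows from Lemma 2 by passing to the limit in (1).

For (ii), put $g=d(p)$ and use the form $B(p)$. Let
$$W=\{w\in Z:[w,z]=0\text{ for all }z\in V_g(p)\}.$$
Then $Z=V_g(p)\oplus W$. Let $Q$ be the associated projection onto $W$. The operator $\hat A=QA|_W$ represents the quotient operator, so $d(\hat A)=\dim W>s$.

For a generator $u$ of $W$ under $\hat A$, continue the Krylov flag of $p$ by
$$F_{g+k}=V_g(p)\oplus\operatorname{span}\{u,\dots,\hat A^{k-1}u\}.$$
This is a Hessenberg flag, so it is short by (i). Its directions $p_g,p_{g+1},\dots$ lie in $W$ and are the directions of the Krylov flag of $u$ under $\hat A$. Applying $Q$ to (2) shows that the restriction of $B(p)$ to $W$ is admissible for $u$.

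This form does not depend on $u$. By density of the generators and Lemma 1, it is admissible for every nonzero vector of $W$. Theorem FM now gives $\hat A\in\mathcal N(s)$. □

**LEMMA 12.** *If $d(A)>s$ and an $s$-term family is continuous at every eigenvector, then $A$ is diagonalizable.*

*Proof.* Let $Z$ be cyclic of dimension $d(A)$. If $A$ is not diagonalizable, there are $v,w\in Z$ with $v\ne0$, $Av=\lambda v$ and $Aw=\lambda w+v$. Choose an invariant subspace $U\subset Z$ of dimension $s$ containing both. Use the form $B(v)$, and put $W=\{x\in U:[x,v]=0\}$. Subtracting a multiple of $v$, we may assume $w\in W$. Then $[Aw,v]=[v,v]\ne0$.

The map $x\mapsto\varphi_x=\overline{[x,\cdot\,]}$ is a conjugate-linear bijection from $W$ onto the dual of $U/\operatorname{span}\{v\}$. The operator on this quotient is nonderogatory, so the cyclic functionals are dense. Choose $x\in W$ such that $\varphi_x$ is cyclic and $[Ax,v]\ne0$. The spaces
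$$F_{s-j}=\{z\in U:\varphi_x(A^iz)=0\text{ for }0\le i<j\},\qquad 0\le j\le s-1,$$
form a Hessenberg flag from $\operatorname{span}\{v\}$ to $U$, with $p_{s-1}=x$. Continue it to $Z$ by invariant subspaces. Since $s-1\le\dim Z-2$, Lemma 11(i) gives $[Ax,v]=0$, a contradiction. □

The next theorem shows that the set of continuity in Theorem 10 is best possible.

**THEOREM 13.** *Let $d=d(A)\ge s+2$.*

(i) *If an $s$-term family is continuous at every $p$ with $d(p)=d-s-1$, then $A\in\mathcal N(s)$.*

(ii) *Let $s\ge3$. For almost every $(\lambda_1,\dots,\lambda_d)\in\mathbb C^d$, each diagonalizable $A$ with these distinct eigenvalues has a bounded $s$-term family of inner products that is continuous wherever $d(p)\ge d-s$. No $s$-term family of definite forms for such an $A$ is continuous at any other nonzero vector.*

*Proof.* (i) Let $w$ generate a cyclic subspace $Z$ of dimension $d$, and let $\chi$ be the minimal polynomial of $A$. For a monic divisor $b$ of $\chi$ of degree $s+1$, the vector $p=b(A)w$ has $d(p)=d-s-1$. The quotient operator in Lemma 11(ii) has minimal polynomial $b$. Hence the roots of $b$ are simple and satisfy a relation (3).

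As $b$ is arbitrary, $\chi$ has simple roots. Fix $s-1$ of them. They determine $q$ in (3), and any other root can be included with them in some $b$. Thus one polynomial $q$ serves the whole spectrum.

(ii) For any $s$ indices, the determinant with rows $(1,\lambda_i,\dots,\lambda_i^{s-2},\bar\lambda_i)$ is a nonzero polynomial in the real and imaginary parts of the $\lambda_i$. So almost every tuple lies in $\mathcal U_{d,s}$ and has no $s$ entries satisfying (3). Theorem 10 gives the family.

If $d(p)<d-s$, adjoin to the eigencomponents of $p$ one eigenvector for each missing eigenvalue. These span a cyclic subspace of dimension $d$. By Lemma 11(ii), continuity at $p$ would force the missing eigenvalues, more than $s$ in number, to satisfy (3). □

We can now give the characterization.

**THEOREM 14.** *Let $s\ge3$. The matrix $A$ has an $s$-term family of definite forms that is continuous on $\mathbb C^N\setminus\{0\}$ if and only if at least one of the following holds:*

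(i) *$d(A)\le s$;*

(ii) *$A\in\mathcal N(s)$;*

(iii) *$A$ is diagonalizable and $d(A)=s+1$.*

*In each case the forms can be taken to be inner products. For $s=2$, a continuous family exists if and only if $d(A)\le2$.*

*Proof.* In cases (i) and (ii), Theorem FM supplies a constant family. In case (iii), every nonzero $p$ has $d(p)\ge1=d(A)-s$, so Theorem 10 applies.

Conversely, suppose a continuous family exists. If $d(A)=s+1$, Lemma 12 gives (iii). If $d(A)\ge s+2$, Theorem 13(i) gives (ii).

Now let $s=2$. Sufficiency of $d(A)\le2$ is immediate. Suppose a continuous family exists with $d(A)\ge3$. By Lemma 12, $A$ is diagonalizable. Take eigenvectors $v_1,v_2,v_3$ with distinct eigenvalues, and put $U=\operatorname{span}\{v_1,v_2\}$. For $0\ne p\in U$, apply Lemma 11(i) to
$$\operatorname{span}\{p\}\subset U\subset\operatorname{span}\{v_1,v_2,v_3\}.$$
We obtain $[Ap_1,p]=0$. Since $Ap_1\in U$, the direction $p_1$ is an eigenvector. Its line depends continuously on $p$ in the connected set $U\setminus\{0\}$ and has only two possible values, so it is constant. Choosing $p$ on that line contradicts the independence of $p$ and $p_1$. □

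## 5. Remarks and conclusions

For a concrete example, take $A=\operatorname{diag}(1,3,2+i,2-i)$. Its eigenvalues are not collinear, so no fixed definite form gives a three-term recursion. By Theorem 14, a continuously varying inner product does. The index bound $i\le d(p)-2$, on which [7] insists, is what allows $r=s$ in part (I) of the proof of Theorem 10.

For a nonsingular matrix and a family of inner products with $\kappa(B(p))\le K$, the resulting conjugate gradient iterates satisfy
$$\|x-x_i\|\le K^{1/2}\min_{y\in x_0+V_i(r_0)}\|x-y\|$$
for every initial residual and every step. For a nonderogatory matrix, therefore, a three-term recursion exists whose iterates are optimal up to a factor depending only on $A$. This is an existence statement in exact arithmetic. We do not claim that the forms or the coefficients are cheap to compute.

The constant $K$ cannot be bounded in terms of $N$, $\|A\|$ and $\|A^{-1}\|$. Let $A$ have the single eigenvalue $1$, with Jordan blocks of orders $4$ and $1$, and let nonderogatory matrices $A_n$ converge to $A$. If their three-term families had a common bound, compactness and Lemma 1 would give a bounded family for $A$. This contradicts Theorem 5(iii).

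Two questions remain open here. For $s\ge3$, Theorem 5 does not decide the matrices with $d(A)>s$ that contain $(s-1,s-2,\dots,1)$ but not $(s,s-2,\dots,1)$, although this gap does not affect Corollary 6. We also do not know whether the boundedness assertion of Theorem 10 holds for spectra outside $\mathcal U_{d,s}$.

## 6. Summary

For $s\ge3$, continuous dependence of the form on the nonzero initial residual enlarges the Faber–Manteuffel class by the diagonalizable matrices with $s+1$ distinct eigenvalues, and by nothing else. For diagonalizable matrices with almost every spectrum, the unavoidable discontinuities are exactly the residuals with more than $s$ vanishing eigencomponents. If uniform definiteness replaces continuity, three terms suffice for every nonderogatory matrix, and $s$ terms suffice for all matrices of order $N$ precisely when $N\le1+s(s-1)/2$.
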